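# Trans-Rank: Transfer Learning and Differential Network Estimation without a Common Measurement Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for graphical models often assumes that related studies have precision matrices differing in few entries. This assumption depends on the units of measurement: standardizing the data can turn one changed edge into a change at every edge. We assume only that at most $h$ partial correlations change. Each study is transelliptical in dimension $d$ and has its own unknown marginals.

We first give a polynomial-time, rank-based estimator of the differential network. It attains the minimax squared error $h\log d/n$ from $n\gtrsim h\log d$ samples per study, even when both networks are dense. We then estimate a target network with $s$ edges at the minimax rate $s\log d/N+h\log d/n_0$. Here $N$ and $n_0$ are the total and target sample sizes, and the average study is at least as large as the target.

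Unknown scales therefore leave the rates unchanged, but they can conceal large changes. Detecting $h$ strong changes takes $O(\log d)$ samples on a common scale. Without one, when $d\ge h^3$ and $\log d\le h$, it takes $\Theta(\sqrt{h\log d})$ samples, and low-degree polynomials need $h^{1-o(1)}$.

## 1 Introduction

A graphical model records which variables remain associated after all the others are accounted for. Its basic parameter is the precision matrix. When the study of interest is small, one hopes to borrow strength from related studies and to learn where they differ from it.

Zhao, Ma and Kolar (2024) proposed Trans-Glasso for this purpose. Suppose that the precision matrices share $s$ nonzero entries, and that each has at most $h$ further entries of total magnitude at most $M_\Gamma$. Suppose also that every study has $n_k\gg h^2\log d$ samples, and let $\bar n$ be the average study size. Their squared error is then of order

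$$\Big(\frac sN+\frac{(1+M_\Gamma^2)h}{\bar n}+\frac{M_\Gamma^2h}{n_0}\Big)\log d .$$

The first extensions they leave open are to Gaussian copula and transelliptical models.

These extensions meet a basic obstacle. Comparing entries of precision matrices presupposes that the studies use the same units. Data from different tissues or laboratories rarely do, and a copula has no units at all. One can standardize each study, but this makes a sparse difference dense (Example 1). Partial correlations survive a change of units, so we ask whether transfer is possible when only they are shared. We prove three results.

1. **Differential networks.** The changes can be estimated directly from ranks at the minimax rate, with no sparsity in either network (Theorems 1 and 3).
2. **Transfer.** The rate displayed above is attainable with arbitrary marginals in every study. The factor $M_\Gamma$ disappears, and the condition $n_k\gg h^2\log d$ becomes $n_k\gtrsim h\log d$ (Theorem 2).
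3. **The cost of unknown scales.** Detecting strong changes becomes much harder than on a common scale. Its statistical and low-degree thresholds are separated by a quadratic gap (Theorems 4 and 5).

The main difficulty is that errors in the changes and errors in the $d$ relative scales feed into each other. We separate them with an approximate inverse of the *population* correlation matrix. Such an inverse can be learned at the parametric rate without any sparsity (Lemma 2).

### 1.1 Related Work

**Precision matrix estimation.** Liu, Han and Zhang (2012) introduced transelliptical graphical models. Barber and Kolar (2018) proved that the associated sign vectors are sub-Gaussian, and our Lemma 3 builds on their argument. Carter, Rossell and Smith (2024) advocate scale invariance within one study. Approximate inverses of the *sample* covariance matrix appear in Cai, Liu and Luo (2011) and Javanmard and Montanari (2014). Our population version uses approachability (Blackwell, 1956) in its potential form (Cesa-Bianchi and Lugosi, 2006).

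**Transfer learning.** The closest work is Zhao, Ma and Kolar (2024), from which we take the idea of combining a pooled likelihood with differential network estimates. Our assumptions and theirs are not nested. They allow coordinatewise sub-Gaussian data, diagonal changes and large covariance eigenvalues, while we allow heavy tails and unrelated marginals. Li, Cai and Li (2023) measure similarity through a divergence matrix, and He et al. (2022) extend that approach to copulas. Sparsity of the changes in partial correlation does not imply sparsity of the divergence matrix.

**Differential network estimation.** Zhao, Cai and Li (2014) and Yuan et al. (2017) estimate a sparse difference of precision matrices directly. Our equation (3) generalizes their estimating equation. Cai and Zhang (2021) obtain the rate $h\log d/n$ for $n\gtrsim h\log d$, with Gaussian data on a common scale and a difference of bounded Frobenius norm. Xu and Gu (2016) treat transelliptical data but assume that the inverse correlation matrices differ sparsely, which fails in Example 1. Liu (2017) compares partial correlations between networks that are individually sparse. See Shojaie (2021) for a survey. We know of no earlier guarantee for sparse changes of partial correlation between arbitrary dense networks when $d\gg n$.

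### 1.2 Organization and Notation

Section 2 states the model. Sections 3 and 4 describe the method, Section 5 gives the theory, and Section 6 concludes. All proofs are in the appendix.

**Notation.** We write $|A|_0,|A|_1,|A|_\infty$ for entrywise norms, and $|A|_{1,\rm off}$ omits the diagonal. The operator and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. The diagonal part of $A$ is $\operatorname{diag}(A)$, and $\operatorname{sym}(A)=(A+A^\top)/2$.

Constants $c,C>0$ may depend on the eigenvalue bound $M$ below and may change between lines. "With high probability" (w.h.p.) means with probability at least $1-d^{-a}$, where any fixed $a$ is possible by adjusting the constants. We assume that $d$ exceeds a constant. For union bounds, we also assume $K\le d$ and $N\le e^d$.

## 2 Problem Setup

Study $0$ is the target and studies $1,\dots,K$ are sources. The studies are independent. Study $k$ contains $n_k$ i.i.d. copies of

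$$\big(f_{k1}(Z_1),\dots,f_{kd}(Z_d)\big),\qquad Z=\Sigma_k^{1/2}\xi_k .$$

Here $\Sigma_k$ is a correlation matrix, $\xi_k$ is spherically symmetric with no atom at zero, and each $f_{kj}$ is strictly increasing. All are unknown, and no moments are assumed. Gaussian data with arbitrary means and variances are a special case. Put $N=\sum_kn_k$, $\alpha_k=n_k/N$ and $\bar n=N/(K+1)$.

Let

$$\Omega_k=\Sigma_k^{-1},\qquad T_k=\operatorname{diag}(\Omega_k)^{1/2},\qquad R_k=T_k^{-1}\Omega_kT_k^{-1}.$$

The off-diagonal entries of $-R_k$ are the latent partial correlations.

**Assumption 1.** For some $h\ge1$, we have $|R_k-R_0|_0\le h$ for all $k$.

**Assumption 2.** For a known constant $M>1$, every $\Sigma_k$ belongs to $\mathcal K=\{A=A^\top: M^{-1}I\preceq A\preceq MI\}$.

Consider the model of Zhao, Ma and Kolar (2024) with off-diagonal unique components, as in all their simulations. It satisfies Assumption 1 with $2h$ in place of $h$, and it continues to do so after any change of units.

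Define the relative scales and the **differential network** by

$$D_k=T_kT_0^{-1},\qquad \Psi_k=T_0(R_k-R_0)T_k=D_k^{-1}\Omega_k-\Omega_0D_k. \tag{1}$$

The diagonal entries of $T_k$ lie in $[1,\sqrt M]$. Hence $\Psi_k$ has the support and signs of $R_k-R_0$, and their entries agree in magnitude up to a factor $M$. When $D_k=I$, it is the usual difference $\Omega_k-\Omega_0$. In general,

$$\Omega_k=D_k\Omega_0D_k+D_k\Psi_k. \tag{2}$$

**Example 1.** Let the target graph be connected, with nonnegative partial correlations. Obtain $R_1$ by slightly increasing one of them. Neumann series show that $R_0^{-1}$ and $R_1^{-1}$ have positive entries, and hence so does $R_1^{-1}-R_0^{-1}=R_1^{-1}(R_0-R_1)R_0^{-1}$. Since $T_k^2=\operatorname{diag}(R_k^{-1})$, every diagonal entry of $D_1$ exceeds one. By (2), $\Omega_1-\Omega_0$ is nonzero at every unchanged edge.

Substituting rank correlations into an existing differential network method therefore targets the wrong graph.

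## 3 Trans-Rank Algorithm

Trans-Rank first estimates each $\Psi_k$. It then aligns the studies through (2) and pools them.

### 3.1 Unbiased Sketches and Approximate Inverses

Two observations $X,X'$ from one study give a *sign vector* $\operatorname{sign}(X-X')$. Let $\kappa=\sinh(\pi/2)$, and draw an odd integer $j\ge1$ with probability $(\pi/2)^j/(\kappa j!)$. Let $z$ be the entrywise product of $j$ sign vectors formed from unused observations. We call

$$\Xi=(-1)^{(j-1)/2}\kappa\,zz^\top$$

a *sketch*. The device of sampling one term of a power series is familiar from random features (Kar and Karnick, 2012).

**Lemma 1.** For a study with correlation matrix $\Sigma\in\mathcal K$, we have $\mathbb E\,\Xi=\Sigma$. The variable $u^\top\Xi v$ has sub-exponential norm at most $C\|u\|_2\|v\|_2$. With probability at least $1-e^{-cn}$, $n$ observations supply $\lfloor n/4\rfloor$ sketches.

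Given sketches $\Xi_1,\dots,\Xi_m$, put $\eta=\sqrt{\log d/m}$ and $Y_0=0$. At step $t$, let $P_t=\sinh(\eta Y_{t-1})$, applied entrywise. Choose $W^{t}\in\mathcal K$ such that

$$\max_{S\in\mathcal K}\langle P_t,SW^{t}-I\rangle\le\eta|P_t|_1, \tag{$*$}$$

and set $Y_t=Y_{t-1}+\Xi_tW^{t}-I$. Return $W=m^{-1}\sum_tW^{t}$.

**Lemma 2.** Condition $(*)$ is always feasible. If $m\ge C\log d$, then $W\in\mathcal K$ and, w.h.p.,

$$|\Sigma W-I|_\infty\le C\sqrt{\log d/m}.$$

The matrix $W$ need not be close to $\Sigma^{-1}$. We write $W_k$ for the output in study $k$.

### 3.2 Initialization via Differential Network Estimation

Consider studies $0$ and $1$, and write $\Psi=\Psi_1$ and $D=D_1$. By (1),

$$F(\Psi,D)=0,\qquad\text{where}\quad F(\Phi,B)=\Sigma_0\Phi\Sigma_1-\Sigma_0B^{-1}+B\Sigma_1. \tag{3}$$

Let $\mathcal C=\{\Phi:\operatorname{diag}(\Phi)=0,\ \|\Phi\|_2\le2M^{3/2}\}$. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[M^{-1/2},M^{1/2}]$. Then $\Psi\in\mathcal C$ and $D\in\mathcal D$. We write $\widehat F$ for $F$ with each $\Sigma_k$ replaced by an average of sketches. Every evaluation of $\widehat F$ uses new sketches.

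For $V_0,V_1\in\mathcal K$, the function $\phi_j(b)=(V_0)_{jj}b-(V_1)_{jj}/b$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Define $\mathsf{Scale}(\Phi,B;V_0,V_1)\in\mathcal D$ by clipping the numbers

$$\phi_j^{-1}\Big(\phi_j(B_{jj})-\big[V_0\widehat F(\Phi,B)V_1\big]_{jj}\Big)$$

to $[M^{-1/2},M^{1/2}]$. Starting from $\Phi_0=0$, round $t$ computes

$$\begin{aligned}
B&=\mathsf{Scale}(\Phi_t,I;I,I),\\
B'&=\mathsf{Scale}(\Phi_t,B;W_0,W_1),\\
\Phi_{t+1}&=\arg\min_{\Phi\in\mathcal C}\ \tfrac12\big\|\Phi-\Phi_t+M^{-2}\widehat F(\Phi_t,B')\big\|_F^2+\frac{\mu_t}{8M^4}|\Phi|_1 .
\end{aligned}$$

The first line gives rough scales. The second removes most of their dependence on the error in $\Phi_t$. The third is a proximal gradient step with a geometrically decreasing penalty, as in Xiao and Zhang (2013).

In the last round $t_1$, we omit the third line and return

$$\widehat\Psi=\Phi_{t_1},\qquad \widetilde\Psi=\widehat\Psi-W_0\widehat F(\widehat\Psi,B')W_1 .$$

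We call this procedure Diff-Rank.

### 3.3 Refinement via Multi-Task Learning

Compute $\widehat\Psi_k$ for each source, and set $\widehat\Psi_0=0$. Let $S_k$ be an average of new sketches from study $k$, and put $\lambda_k=\sqrt{\log d/\min(n_0,n_k)}$.

Let $\varphi=-\log$ on $[M^{-1},M]$. Extend it to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. Initialize $\widetilde\Sigma_k=I$, and repeat the following for $t=1,\dots,t_2$.

1. Let $G_k$ be $S_k-\widetilde\Sigma_k$ with its entries clipped to $[-C_1\lambda_k,C_1\lambda_k]$.
2. Solve $B_k^{-1}-B_k=\operatorname{diag}(S_0\widehat\Psi_kS_k-G_0\widehat\Psi_kG_k)$ for a positive diagonal $B_k$, and clip it to $\mathcal D$. Put $\mathcal A_k(\Omega)=B_k\Omega B_k+\operatorname{sym}(B_k\widehat\Psi_k)$.
3. Let $S_{k,t}$ be an average of new sketches, with its diagonal reset to one. Compute
$$\widehat\Omega_t=\arg\min_{\Omega=\Omega^\top}\ \sum_{k=0}^K\alpha_k\big\{\langle S_{k,t},\mathcal A_k(\Omega)\rangle+\operatorname{tr}\varphi(\mathcal A_k(\Omega))\big\}+\tau_t|\Omega|_{1,\rm off}.$$
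4. Set $\widetilde\Sigma_k=-\varphi'(\mathcal A_k(\widehat\Omega_t))$.

The Trans-Rank estimator is $\widehat\Omega=\widehat\Omega_{t_2}$. The matrix $G_k$ estimates the noise in $S_k$. Subtracting $G_0\widehat\Psi_kG_k$ prevents second-order noise from accumulating over the $d$ scales.

## 4 Implementation

### 4.1 Optimization

Every optimization problem above is convex and has polynomial size. In particular, the maximum in $(*)$ equals

$$M\operatorname{tr}Z_+-M^{-1}\operatorname{tr}Z_--\operatorname{tr}P_t,$$

where $Z_\pm$ are the positive and negative parts of $\operatorname{sym}(W^tP_t^\top)$. The method thus runs in polynomial time. As is customary, we ignore numerical error in the two strongly convex minimizations.

### 4.2 Hyperparameter Selection

Let $C_0,C_1,C_2$ be sufficiently large constants. Each $W_k$ uses $\lfloor n_k/16\rfloor$ sketches.

For Diff-Rank, put

$$n=\min(n_0,n_1),\quad \lambda=\sqrt{\log d/n},\quad q=M^{-4},\quad \gamma=1-q/2,\quad \mu_t=2M^{3/2}\gamma^t .$$

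Let $t_1$ be the first $t$ with $\mu_t\le C_0\lambda$. Each evaluation of $\widehat F$ in round $t$ uses $\lceil q\gamma^{t_1-t}n/200\rceil$ sketches per study. Runs for different sources may share their target sketches.

For the refinement, put

$$t_2=\Big\lfloor\log_2\frac{\min_kn_k}{\log d}\Big\rfloor,\qquad \tau_t=C_2\,2^{(t_2-t)/2}\sqrt{\frac{\log d}{N}}.$$

The averages $S_k$ and $S_{k,t}$ use $\lfloor n_k/32\rfloor$ and $\lceil2^{t-t_2}n_k/64\rceil$ sketches, respectively.

In total, study $k$ uses at most $0.16\,n_k+O(\log n_k)$ sketches, which Lemma 1 supplies w.h.p. under the sample size conditions below. No tuning parameter depends on $h$ or $s$.

## 5 Theoretical Analysis

Assumptions 1 and 2 are in force throughout this section.

### 5.1 Analysis of Diff-Rank

**Theorem 1.** If $n=\min(n_0,n_1)\ge Ch\log d$, then w.h.p.

$$\|\widehat\Psi-\Psi\|_F^2\le C\frac{h\log d}{n},\qquad |\widehat\Psi-\Psi|_1\le Ch\sqrt{\frac{\log d}n},$$

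and

$$|\widetilde\Psi-\Psi|_\infty\le C\Big(\sqrt{\frac{\log d}n}+\frac{h\log d}n\Big).$$

The proof is in Appendix B. Both networks may be fully dense, and the changes may include hubs. There is no incoherence condition and no separate bound on $|\Psi|_1$.

Suppose that every nonzero change in partial correlation exceeds twice the last bound. Then thresholding $\widetilde\Psi$ at that bound recovers all changed edges and their signs.

### 5.2 Analysis of Trans-Rank

**Theorem 2.** Suppose that $R_0$ has at most $s$ nonzero off-diagonal entries and that $\min_kn_k\ge Ch\log d$. Then w.h.p.

$$\|\widehat\Omega-\Omega_0\|_F^2\le C\Big(\frac sN+\frac h{n_0}+\frac h{\bar n}\Big)\log d .$$

The proof is in Appendix C. The same bound holds for $R_0$ if we normalize $\widehat\Omega$ by its diagonal, clipped to $[1,M]$.

The target has $d$ unknown marginals, about which the sources carry no information. Nevertheless, no term of order $d/n_0$ appears.

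### 5.3 Minimax Lower Bounds and Optimality

**Theorem 3.** Let $2\le h\le d^{3/2}$. In each case below, every estimator incurs the stated squared Frobenius error with probability at least $1/2$, under some Gaussian model satisfying the assumptions.

1. If $n\ge h\log d$, the error for $\Psi$ is at least $c\,h\log d/n$.
2. Suppose that $h\le s\le d^{3/2}$, $n_0\ge h\log d$ and $N\ge\lceil s/d\rceil^2\log d$. Over targets with at most $s$ nonzero off-diagonal entries, the error for $\Omega_0$ is at least $c\,(s/N+h/n_0)\log d$.

The proof, in Appendix D, is a standard Fano argument. It adapts the lower bounds of Zhao, Ma and Kolar (2024) to our parameters. In these ranges, Diff-Rank is minimax optimal, and so is Trans-Rank when $\bar n\gtrsim n_0$.

### 5.4 The Cost of Unknown Scales

We now ask whether large changes can be found with far fewer than $h$ samples. Let $n_0=n_1=n$, fix $\theta>0$, and test

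$$H_0:R_1=R_0\qquad\text{against}\qquad H_1:\ |R_1-R_0|_0\le h,\quad \|R_1-R_0\|_F^2\ge\theta^2h. \tag{4}$$

On a common scale the corresponding problem is easy. Let two Gaussian covariance matrices $V_0,V_1\in\mathcal K$ have an $h$-sparse precision difference $\Delta=V_1^{-1}-V_0^{-1}$ with $\|\Delta\|_F^2\ge\theta^2h$. Then

$$M^{-2}\|\Delta\|_F^2\le\langle\Delta,V_0-V_1\rangle\le\sqrt h\,\|\Delta\|_F\,|V_0-V_1|_\infty .$$

Some covariance therefore changes by at least $\theta/M^2$, and $O(\log d)$ samples suffice for every $h$.

For the next two theorems, fix $\theta\le1/20$ and let $M$ exceed a suitable absolute constant. Let $h\to\infty$ with $h^3\le d\le e^h$. Constants may now depend on $\theta$. The risk of a test is the sum of its worst-case error probabilities.

**Theorem 4.** If $n\ge C\sqrt{h\log d}$, some test of (4) has risk tending to zero. If $n\le c\sqrt{h\log d}$, every test has risk at least $0.8-o(1)$, even for Gaussian data.

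**Theorem 5.** There are a Gaussian model $\mathbb Q$ in $H_0$ and a mixture $\mathbb P$ of Gaussian models in $H_1$ with the following property. If $(n+\ell)\ell^2=o(h)$, then uniformly over polynomials $f$ of degree at most $\ell$ in the data,

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Both proofs are in Appendix E. The construction uses a form of Simpson's paradox. Order $h$ partial correlations change by a constant, but the average effect on the covariances is exactly a change of units.

For $n\le h^{1-\epsilon}$, Theorem 5 rules out polynomials whose degree is a positive power of $h$. In contrast, Diff-Rank solves (4) in polynomial time once $n\ge Ch\log d$.

Any estimator of $\Psi$ with squared error $o(h)$ solves (4). Theorem 5 is therefore evidence that efficient estimators need the sample size condition of Theorem 1, up to a factor $h^{o(1)}\log d$. The theorem is unconditional for polynomials. Its reading as a barrier for all efficient algorithms is the usual low-degree heuristic (Kunisky, Wein and Bandeira, 2022).

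## 6 Conclusion

Transfer between graphical models does not require common units or common marginals. Shared partial correlations suffice for the minimax rates, both for the changes and for the target network. The price appears in detection, where an unknown scale can hide a large change.

We have not optimized the constants or the sample splitting, and we report no experiments. The minimax estimation rate for $n\ll h\log d$ without computational constraints remains open, as do confidence intervals for individual changes.

## A Preliminary Lemmas

Standard concentration inequalities are used as stated in Vershynin (2018).

**Lemma 3.** Let $g$ be a centered Gaussian vector whose covariance has eigenvalues in $[M^{-1},M]$, and let $\varsigma=\operatorname{sign}(g)$. Then $u^\top\varsigma$ has sub-Gaussian norm at most $C\|u\|_2$. For $m$ independent copies and a fixed matrix $A$, with probability at least $1-2e^{-t}$,

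$$\Big|\frac1m\sum_i\varsigma_i^\top A\varsigma_i-\mathbb E\,\varsigma^\top A\varsigma\Big|\le C\Big(\|A\|_F\sqrt{t/m}+\|A\|_2\,t/m\Big).$$

*Proof.* Write $g=g'+M^{-1/2}\xi$, where $g'$ and $\xi$ are independent Gaussian vectors and $\xi$ is standard. Let $f$ be convex and 1-Lipschitz.

Given $g'$, the signs are independent and bounded. By Talagrand's inequality, $f(\varsigma)$ is conditionally sub-Gaussian around $H(g')=\mathbb E[f(\varsigma)\mid g']$, with an absolute constant. Moreover,

$$\nabla H=M^{1/2}\,\mathbb E[(f(\varsigma)-H)\xi\mid g'],$$

whose norm is at most $M^{1/2}\operatorname{Var}(f(\varsigma)\mid g')^{1/2}\le C$. Gaussian concentration for $H(g')$ now shows that $f(\varsigma)-\mathbb Ef(\varsigma)$ has sub-Gaussian norm at most $C$. Taking $f$ linear proves the first claim.

A centered vector with this concentration property for all convex 1-Lipschitz functions satisfies the Hanson–Wright inequality (Adamczak, 2015, Theorem 2.3). That is the second claim for $m=1$. For general $m$, apply it to the concatenated copies and the matrix $I_m\otimes A/m$. ∎

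**Proof of Lemma 1.** The difference of two independent copies of $\xi_k$ is spherically symmetric and almost surely nonzero. A sign vector therefore has the law of $\operatorname{sign}(g)$ with $g\sim N(0,\Sigma)$. Its second moment is $\mathcal T=(2/\pi)\arcsin\Sigma$, entrywise.

Given $j$, the matrix $\mathbb E\,zz^\top$ is the $j$th entrywise power of $\mathcal T$. Summing the sine series gives $\mathbb E\,\Xi=\sin(\pi\mathcal T/2)=\Sigma$.

Condition on $j$ and on all but one factor of $z$. Lemma 3 then shows that $u^\top z$ has sub-Gaussian norm at most $C\|u\|_2$. This gives the sub-exponential bound.

Finally, the cost $2j$ of a sketch has exponential moments and mean $\pi\coth(\pi/2)<4$. Chernoff's bound gives the last claim. ∎

From now on we treat the sketches as an infinite i.i.d. sequence. Running out of observations adds at most $\sum_ke^{-cn_k}$ to any failure probability. If $S$ averages $m\ge\log d$ sketches, Bernstein's inequality gives, for fixed $u,v$,

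$$|u^\top(S-\Sigma)v|\le C\|u\|_2\|v\|_2\sqrt{\log d/m}\qquad\text{w.h.p.} \tag{5}$$

**Proof of Lemma 2.** The set $\mathcal K$ is compact, convex and closed under inversion. By the minimax theorem,

$$\min_{W\in\mathcal K}\max_{S\in\mathcal K}\langle P,SW-I\rangle=\max_{S\in\mathcal K}\min_{W\in\mathcal K}\langle P,SW-I\rangle\le0,$$

where the inequality takes $W=S^{-1}$. This proves feasibility.

Put $\Pi_t=\sum_{i,j}\cosh(\eta(Y_t)_{ij})$. Given the past, each entry of $\Xi_tW^t-I$ has sub-exponential norm at most $C$. Also,

$$\cosh(y+x)\le\cosh y+x\sinh y+x^2e^{|x|}\cosh y.$$

Since $\eta$ is small and $|P_t|_1\le\Pi_{t-1}$, condition $(*)$ yields

$$\mathbb E[\Pi_t\mid\text{past}]\le(1+C\eta^2)\Pi_{t-1}+\eta\langle P_t,\Sigma W^t-I\rangle\le(1+C'\eta^2)\Pi_{t-1}.$$

Hence $\mathbb E\,\Pi_m\le d^{C}$. Markov's inequality gives $|Y_m|_\infty\le C\sqrt{m\log d}$ w.h.p.

Each entry of $Y_m-m(\Sigma W-I)$ is a sum of sub-exponential martingale differences. It is therefore also at most $C\sqrt{m\log d}$ in magnitude w.h.p. Divide by $m$. ∎

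**Lemma 4.** Fix $\Phi\in\mathcal C$, $B\in\mathcal D$ and $V_0,V_1\in\mathcal K$. Suppose that $\widehat F$ uses $m\ge\log d$ sketches per study, and put $\nu=\sqrt{\log d/m}$. Then w.h.p.

$$\big|V_0\{\widehat F(\Phi,B)-F(\Phi,B)\}V_1\big|_\infty\le C(\nu+\|\Phi\|_F\nu^2).$$

*Proof.* Let $E_0,E_1$ be the errors of the two averages. Then

$$\widehat F-F=E_0(\Phi\Sigma_1-B^{-1})+(\Sigma_0\Phi+B)E_1+E_0\Phi E_1 .$$

Bound (5) handles the first two terms. Applied to each row of $\Phi$, it also gives $\|\Phi E_1V_1e_j\|_2\le C\nu\|\Phi\|_F$ for all $j$. Condition on $E_1$ and apply (5) to $E_0$. ∎

## B Proof of Theorem 1

Put $\varepsilon=\sqrt h\lambda+1/C_0$. We make $\varepsilon$ small by choosing $C_0$ large and then requiring $n/(h\log d)$ to be large. Until the last step, constants $C$ do not depend on $C_0$.

For a diagonal matrix, the notation $O_2(a)+O_\infty(b)$ means that it is a sum of two diagonal matrices. One has Frobenius norm at most $Ca$, and the other has entries at most $Cb$ in magnitude. This property passes to any matrix with entrywise smaller magnitudes.

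Let $A_k=\Sigma_kW_k-I$. By Lemma 2, $|A_k|_\infty\le C\lambda$ w.h.p. Also $\|A_k\|_2\le C$. With $U_t=\Phi_t-\Psi$, we prove by induction that

$$\|U_t\|_F\le\sqrt h\,\mu_t,\qquad |U_t|_1\le(4/q)\,h\mu_t. \tag{6}$$

This holds at $t=0$ because $|\Psi|_\infty\le\mu_0$. Assume it at round $t$, and abbreviate $U=U_t$ and $\mu=\mu_t$. By (3), for every $B\in\mathcal D$,

$$F(\Phi_t,B)=\Sigma_0U\Sigma_1-\Sigma_0(B^{-1}-D^{-1})+(B-D)\Sigma_1. \tag{7}$$

**Step 1: sampling noise.** Let $\rho=\gamma^{t-t_1}\ge1$. Since $\mu_{t_1}>\gamma C_0\lambda$, we have $\rho\lambda\le2\mu/C_0$. The batch size gives $\nu^2\le C\rho\lambda^2\le1$, and (6) gives $\|\Phi_t\|_F\le C\sqrt h$.

Apply Lemma 4 conditionally on the past. Every evaluation in this round has entrywise error at most

$$C(\sqrt\rho\,\lambda+\sqrt h\,\rho\lambda^2)\le C\rho\lambda\le C\varepsilon\mu .$$

There are $O(\log n)$ evaluations in all, so these bounds hold simultaneously w.h.p.

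**Step 2: rough scales.** Here $\phi_j(b)=b-1/b$, and the diagonal of (3) gives $\phi_j(D_{jj})=-(\Sigma_0\Psi\Sigma_1)_{jj}$. Since $\phi_j'\ge1$ and clipping cannot increase the error,

$$|B_{jj}-D_{jj}|\le|(\Sigma_0U\Sigma_1)_{jj}|+C\varepsilon\mu .$$

Thus both $B-D$ and $B^{-1}-D^{-1}$ are

$$O_2(\sqrt h\mu)+O_\infty(\varepsilon\mu). \tag{8}$$

**Step 3: corrected scales.** Multiplying (7) by $W_0$ and $W_1$ gives

$$W_0F(\Phi_t,B)W_1=U-(B^{-1}-D^{-1})W_1+W_0(B-D)+(A_0^\top U+UA_1)+\mathcal R, \tag{9}$$

where

$$\mathcal R=A_0^\top UA_1-A_0^\top(B^{-1}-D^{-1})W_1+W_0(B-D)A_1 .$$

We have $|A_0^\top UA_1|_\infty\le C\lambda^2h\mu$. For diagonal $\delta$, Cauchy–Schwarz gives

$$|A_0^\top\delta W_1|_\infty+|W_0\delta A_1|_\infty\le C\min\{\lambda\|\delta\|_F,\ |\delta|_\infty\}.$$

Applying this to the two parts of (8) shows that $|\mathcal R|_\infty\le C\varepsilon\mu$.

The diagonal of $A_0^\top U+UA_1$ has $\ell_1$ norm at most $C\lambda|U|_1\le C\lambda h\mu$. Since $U_{jj}=0$, the first three terms on the right of (9) have diagonal entries $\phi_j(B_{jj})-\phi_j(D_{jj})$, where $\phi_j$ is now built from $W_0,W_1$. As $\phi_j'\ge1/M$, we obtain

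$$B'-D=O_2(\lambda h\mu)+O_\infty(\varepsilon\mu). \tag{10}$$

The same holds for $B'^{-1}-D^{-1}$. Because $\lambda h\mu\le\varepsilon\sqrt h\mu$, the first part has gained a factor $\varepsilon$ over (8).

**Step 4: contraction.** The linear map $U\mapsto U-M^{-2}\Sigma_0U\Sigma_1$ is self-adjoint with eigenvalues in $[0,1-q]$. By (7), (10) and Step 1,

$$\Phi_t-M^{-2}\widehat F(\Phi_t,B')=\Psi+V+\zeta,$$

where $\|V\|_F\le(1-q+C\varepsilon)\sqrt h\mu$ and $|\zeta|_\infty\le C\varepsilon\mu$.

Let $\tau=q\mu/8$ and $U^+=U_{t+1}$. Since $\Psi\in\mathcal C$, optimality of $\Phi_{t+1}$ gives

$$\|U^+\|_F^2\le\langle V+\zeta,U^+\rangle+\tau(|\Psi|_1-|\Phi_{t+1}|_1).$$

Sparsity gives $|\Psi|_1-|\Phi_{t+1}|_1\le2\sqrt h\|U^+\|_F-|U^+|_1$. For small $\varepsilon$ we have $|\zeta|_\infty\le\tau/2$, and so

$$\|U^+\|_F^2+\frac\tau2|U^+|_1\le(\|V\|_F+2\tau\sqrt h)\|U^+\|_F\le\sqrt h\,\mu_{t+1}\|U^+\|_F .$$

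Hence $\|U^+\|_F\le\sqrt h\mu_{t+1}$ and $|U^+|_1\le h\mu_{t+1}^2/(2\tau)\le(4/q)h\mu_{t+1}$. This completes the induction.

**Step 5: output.** At $t=t_1$ we have $\mu\le C_0\lambda$, so (6) gives the first two bounds of the theorem. By (10), $B'$ also satisfies (8). We may therefore apply (9) and its remainder bound to $B'$. This gives

$$|\widetilde\Psi-\Psi|_\infty\le C(|B'-D|_\infty+\lambda|U|_1+\mu)\le C(\lambda+h\lambda^2).\qquad∎$$

## C Proof of Theorem 2

Write $U_k=\widehat\Psi_k-\Psi_k$ and $E_k=S_k-\Sigma_k$. W.h.p., Theorem 1 holds for every source and $|E_k|_\infty\le C_1\lambda_k$ for every $k$. For the scales $B_k$ of round $t$, define

$$b_{k,t}=\|B_k-D_k\|_F+\|U_k\|_F,\qquad \beta_t^2=\sum_k\alpha_kb_{k,t}^2,\qquad \rho^2=h\sum_k\alpha_k\lambda_k^2 .$$

Note that $\rho^2\le h(1/n_0+1/\bar n)\log d$.

**Step 1: the scales.** By (3), $D_k^{-1}-D_k=\operatorname{diag}(\Sigma_0\Psi_k\Sigma_k)$. Hence $\|B_k-D_k\|_F$ is at most the Frobenius norm of the diagonal of

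$$\Sigma_0U_k\Sigma_k+E_0\widehat\Psi_k\Sigma_k+\Sigma_0\widehat\Psi_kE_k+(E_0-G_0)\widehat\Psi_kE_k+G_0\widehat\Psi_k(E_k-G_k). \tag{11}$$

The first term contributes at most $C\sqrt h\lambda_k$.

Since $\widehat\Psi_k$ is independent of $E_0$, bound (5) gives $|(E_0\widehat\Psi_k\Sigma_k)_{jj}|\le C\lambda_k\|\widehat\Psi_k\Sigma_ke_j\|_2$. The second term thus contributes at most $C\lambda_k\|\widehat\Psi_k\|_F\le C\sqrt h\lambda_k$. The third term is bounded in the same way.

For the last two terms, clipping fixes $E_k$. Each entry of $E_k-G_k$ is therefore no larger in magnitude than the corresponding entry of $\widetilde\Sigma_k-\Sigma_k$. Moreover, $\Psi_k$ has at most $h$ nonzero columns. So for any vector with $\|v\|_\infty\le C_1\lambda_k$,

$$\|\widehat\Psi_kv\|_2\le(\sqrt h\|\Psi_k\|_2+|U_k|_1)\|v\|_\infty\le C\sqrt h\lambda_k .$$

The same holds for $\widehat\Psi_k^\top$. Applying Cauchy–Schwarz to each diagonal entry yields

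$$b_{k,t}\le C\sqrt h\lambda_k\big(1+\|\widetilde\Sigma_0-\Sigma_0\|_F+\|\widetilde\Sigma_k-\Sigma_k\|_F\big), \tag{12}$$

where the $\widetilde\Sigma_k$ are those entering round $t$.

The first round needs a different bound. There $\widetilde\Sigma_k=I$, so the rows and columns of $E_k-G_k$ have norm at most $M$. Expand the last two terms of (11) over the entries of $\widehat\Psi_k$. Their diagonals then have norm at most $C\lambda_k|\widehat\Psi_k|_1\le Ch\lambda_k$. Hence $\beta_1\le C\sqrt h\rho$.

**Step 2: pooling.** We have $M^{-2}\le\varphi''\le M^2$. Let $u,v$ be eigenvectors of symmetric matrices $A,A'$. Then $u^\top\{\varphi'(A)-\varphi'(A')\}v$ equals $u^\top(A-A')v$ times a number in $[M^{-2},M^2]$. It follows that $\operatorname{tr}\varphi$ is $M^{-2}$-strongly convex and has an $M^2$-Lipschitz gradient in Frobenius norm. The smooth part of the pooled objective is therefore $M^{-4}$-strongly convex.

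Since $\varphi'(\Omega_k)=-\Sigma_k$, its gradient at $\Omega_0$ is

$$\sum_k\alpha_kB_k(S_{k,t}-\Sigma_k)B_k+\sum_k\alpha_kB_k\{\varphi'(\mathcal A_k(\Omega_0))-\varphi'(\Omega_k)\}B_k .$$

The first sum has zero diagonal. Given the past, each other entry is a weighted average of independent, centered, bounded variables, with weights at most $64\cdot2^{t_2-t}/N$. By Hoeffding's inequality, all these entries are at most $\tau_t$ in magnitude w.h.p.

By (2), $\|\mathcal A_k(\Omega_0)-\Omega_k\|_F\le Cb_{k,t}$. The second sum thus has Frobenius norm at most $C\beta_t$.

Put $\Delta=\widehat\Omega_t-\Omega_0$. Comparing objective values gives

$$c\|\Delta\|_F^2\le C\beta_t\|\Delta\|_F+\tau_t\big(|\Delta|_{1,\rm off}+|\Omega_0|_{1,\rm off}-|\widehat\Omega_t|_{1,\rm off}\big)\le(C\beta_t+2\sqrt s\,\tau_t)\|\Delta\|_F .$$

Consequently, after round $t$,

$$\|\widehat\Omega_t-\Omega_0\|_F\le C(\sqrt s\,\tau_t+\beta_t),\qquad \|\widetilde\Sigma_k-\Sigma_k\|_F\le C(\sqrt s\,\tau_t+\beta_t+b_{k,t}). \tag{13}$$

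**Step 3: recursion.** Since $\max_k\sqrt h\lambda_k$ is small, (12) and (13) give

$$\beta_{t+1}\le C\rho+\tfrac12(\sqrt s\,\tau_t+\beta_t).$$

Now $2^{t_2}\ge h$ and $\tau_t=2^{(t_2-t)/2}\tau_{t_2}$. Summing the geometric series gives $\beta_{t_2}\le C(\rho+\sqrt s\,\tau_{t_2})$. The theorem follows from (13). ∎

## D Proof of Theorem 3

**A packing.** Let $1\le p\le d^{3/2}$. Build a graph with $p$ edges by adding them one at a time, keeping all degrees at most $\lceil8p/d\rceil$. At most $d/4$ vertices are ever saturated, so each step has at least $d^2/4$ choices. This produces at least $(d^2/4p)^p$ graphs.

At most $2^p(ed^2/p)^{p/2}$ of them share more than $p/2$ edges with a given one. Greedy selection therefore gives at least $e^{cp\log d}$ graphs, any two of which share at most $p/2$ edges.

**Fano's inequality.** For each adjacency matrix $A$ in this packing, consider $m$ samples from $N(0,(I+\omega A)^{-1})$, where $\omega=c'\sqrt{\log d/m}$. We have $\|A\|_2\le\min\{\sqrt{2p},\lceil8p/d\rceil\}$. In each application below, $\|\omega A\|_2$ is therefore small when $c'$ is small. Assumption 2 then holds, and the Kullback–Leibler divergence from $m$ standard Gaussian samples is at most $Cm\omega^2p$.

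The parameter of interest has off-diagonal entries of magnitude at least $\omega$ on edges and zero elsewhere. Distinct parameters are thus at squared distance at least $p\omega^2$. For small $c'$, Fano's inequality gives squared error at least $cp\log d/m$ with probability at least $1/2$.

For part 1, take $p=\lfloor h/2\rfloor$ and $m=n$. Place the graph in the smaller study, and make the other study standard Gaussian.

For part 2, first place the graph in the target alone, with $p=\lfloor h/2\rfloor$ and $m=n_0$. Then place one common graph in all studies, with $p=\lfloor s/2\rfloor$ and $m=N$. Take the larger of the two bounds. ∎

## E Proofs of Theorems 4 and 5

### E.1 The upper bound in Theorem 4

Let $\Gamma=(2/\pi)(\arcsin\Sigma_0-\arcsin\Sigma_1)$, entrywise. Under $H_0$ we have $\Gamma=0$.

Under $H_1$, choose a set $J^*$ of $h$ vertices containing all endpoints of changed edges. Write $A_J$ for the principal submatrix of $A$ on $J$, and put $\Theta_k=((\Sigma_k)_{J^*})^{-1}$. Restricting (3) to $J^*$ gives

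$$\Psi_{J^*}=D_{J^*}^{-1}\Theta_1-\Theta_0D_{J^*}.$$

The left side has zero diagonal, so $D_{jj}^2=(\Theta_1)_{jj}/(\Theta_0)_{jj}$ for $j\in J^*$. Hence $\|D_{J^*}-I\|_F\le C\|\Theta_1-\Theta_0\|_F$, and

$$\theta\sqrt h\le\|\Psi\|_F\le C\|\Theta_1-\Theta_0\|_F\le C\|\Gamma_{J^*}\|_F .$$

Thus $\|\Gamma_{J^*}\|_F^2\ge4c_1h$ for some constant $c_1>0$.

Let $m=\lfloor n/4\rfloor$. Using two batches of $m$ sign vectors from each study, form independent unbiased estimates $V,V'$ of $\Gamma$. Put $a=1+h/m$. Call a set $J$ of size $h$ *admissible* if $\|V_J\|_2\le C_3a$ and $\|V_J\|_F^2\le C_3ah$. Reject $H_0$ if $\langle V_J,V'_J\rangle>c_1h$ for some admissible $J$.

Condition on $V$ and apply Lemma 3 with $t=2h\log d$. With probability tending to one, all admissible sets satisfy

$$|\langle V_J,V'_J-\Gamma_J\rangle|\le Ch(\sqrt x+x),\qquad x=a\log d/m .$$

When $n\ge C\sqrt{h\log d}$, this is less than $c_1h$. The error under $H_0$ therefore vanishes.

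Under $H_1$, each empirical second-moment matrix on $J^*$ is positive semidefinite with trace $h$. By sub-Gaussianity, its operator norm is at most $Ca$ with probability tending to one. So $J^*$ is admissible for large $C_3$. Lemma 3 also gives $\langle V_{J^*},\Gamma_{J^*}\rangle\ge\|\Gamma_{J^*}\|_F^2/2$ with probability tending to one. The test then rejects. ∎

### E.2 A change that looks like a change of units

Let $Z=\operatorname{diag}(1,-1)$ and $0\le w<\sqrt3$. Define fifty matrices by

$$Q_1,Q_2=\begin{pmatrix}1&\pm w\\ \pm w&3\end{pmatrix},\qquad Q_3=\dots=Q_{50}=\operatorname{diag}(1,13).$$

All $Q_l$ and $Q_l+Z$ are positive definite, and

$$\sum_lQ_l^{-1}=2\operatorname{diag}\Big(\frac3{3-w^2}+24,\ \frac1{3-w^2}+\frac{24}{13}\Big),$$

$$\sum_l(Q_l+Z)^{-1}=2\operatorname{diag}\Big(\frac2{4-w^2}+12,\ \frac2{4-w^2}+2\Big).$$

Consider the ratio of the first diagonal entry to the second in each sum. At $w=0$ the two ratios are $195/17$ and $5$. As $w\uparrow\sqrt3$, they tend to $3$ and $7/2$. They therefore agree at some $w$, which we now fix.

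It follows that there is $\varkappa>0$ such that the families $Q_{0,l}=Q_l$ and $Q_{1,l}=\varkappa(Q_l+Z)$ have the same average inverse. Call it $\Lambda$.

Let $d'=\lfloor d/2\rfloor$ and $p=50\lfloor h/100\rfloor$, and extend both families periodically to $l\le p$. Represent an observation by a $2\times d'$ matrix $y$ with rows $y^+,y^-$. The observed variables are $x_j^\pm=(y_j^+\pm y_j^-)/\sqrt2$. If $d$ is odd, add one independent standard Gaussian variable.

- Under $\mathbb Q$, the columns of $y$ are i.i.d. $N(0,\Lambda)$ in both studies.
- Under $\mathbb P$, draw a uniform $p$-subset $S\subset[d']$ and a Haar orthogonal $p\times p$ matrix $O$, both shared by all observations. In study $k$, replace the columns in $S$ by $\bar yO$, where $\bar y$ has independent columns $N(0,Q_{k,l}^{-1})$.

The rotation preserves the quadratic form

$$\|y_S^+\|_2^2-\|y_S^-\|_2^2=2\sum_{j\in S}x_j^+x_j^- .$$

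So the precision matrices on the hidden block satisfy $P_1=\varkappa(P_0+A)$, where $A$ is the adjacency matrix of a perfect matching. Exactly $2p\le h$ entries of $R_1-R_0$ are nonzero. Each has magnitude at least $1/\|P_0\|_2=1/13$. All condition numbers are bounded by an absolute constant. Thus every component of $\mathbb P$ belongs to $H_1$ for large $h$.

From now on, multiply each column of $y$ by $\Lambda^{-1/2}$. Then $\mathbb Q$ is standard Gaussian. In each study, the covariances of the columns of $\bar y$ average to $I_2$.

### E.3 Proof of Theorem 5

Given $(S,O)$, write the covariance of one observation from study $k$ as $I+H_k$. Write the covariance of the whole sample as $I+\mathbf H$. Primes denote an independent copy of $(S,O)$.

For small $\mathbf H,\mathbf H'$, the two Gaussian likelihood ratios have inner product $\det(I-\mathbf H\mathbf H')^{-1/2}$ in $L^2(\mathbb Q)$. Under $N(0,I+\mathbf H)$, Hermite moments of odd degree vanish. Those of degree $2t$ are homogeneous polynomials of degree $t$ in $\mathbf H$. The sum of squared orthonormal Hermite moments of $\mathbb P$ in degree $2t$ is therefore

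$$v_t=\mathbb E\,[z^t]\exp\Big(\frac n2\sum_{k=0}^1\sum_{i\ge1}\frac{z^i}{i}\operatorname{tr}\{(H_kH_k')^i\}\Big),$$

where $[z^t]$ extracts a coefficient. The underlying identity is polynomial, so it does not require $\mathbf H$ to be small. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le t\le\ell/2}v_t=o(1)$.

Let $J=S\cap S'$. Each trace involves only the principal submatrices on the pairs in $J$. The $i$th trace is thus at most $\chi^i$ in magnitude, where

$$\chi=\sum_{k=0}^1\big(\|(H_k)_J\|_F^2+\|(H_k')_J\|_F^2\big).$$

Comparison with the series $(1-\chi z)^{-n}$ gives $v_t\le\binom{n+t-1}{t}\mathbb E\chi^t$.

Each entry of $H_k$ on the hidden block has the form $\sum_la_lO_{li}O_{lj}$, with $|a_l|\le C$ and $\sum_la_l=0$. It is centered and $C$-Lipschitz in $O$. It depends on at most two columns, so its law is unchanged if $O$ is drawn from $SO(p)$. Concentration on $SO(p)$ bounds its sub-Gaussian norm by $C/\sqrt p$. By Minkowski's inequality,

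$$\mathbb E[\chi^t\mid S,S']\le(Ct|J|^2/p)^t.$$

The overlap satisfies

$$\Pr(|J|\ge m)\le(p^2/d')^m\le d^{-m/3}, \tag{14}$$

so $\mathbb E|J|^{2t}\le(Ct)^{2t}$. Altogether $v_t\le\{C(n+t)t^2/p\}^t$. The sum is $o(1)$ when $(n+\ell)\ell^2=o(h)$. ∎

### E.4 The lower bound in Theorem 4

We use a truncated second moment. Stack the data into an $r\times d'$ matrix $Y$, where $r=4n$. In this subsection, subscripts $S$ and $J$ select columns. Put $u=r^2/p$. By choosing $c$ small, we make both $u/\log d$ and $r/p$ as small as needed.

Let $\mathbb P_S$ be the law given $S$, and let $L_S=d\mathbb P_S/d\mathbb Q$. Under $\mathbb P_S$ we have $Y_S=\bar YO$. The columns of $\bar Y$ are independent Gaussian vectors whose covariances average to $I_r$. Their eigenvalues lie in $[2\sigma^2,C]$ for a constant $\sigma>0$.

Let $V$ be a uniform $r\times p$ matrix with orthonormal rows, independent of everything else. For a fixed $r\times p$ matrix $A$, the product $AO$ has the law of $(AA^\top)^{1/2}V$.

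**Step 1: truncation.** Split off independent $N(0,\sigma^2)$ noise from every entry. Under $\mathbb P_S$ and $\mathbb Q$, respectively, $Y_S$ has the law of $G_1^{1/2}V+\sigma E$ and $G_2^{1/2}V+\sigma E$. Here $E$ is standard Gaussian, and $G_1,G_2$ are the Gram matrices of the remaining Gaussian parts.

Both $G_i$ have mean $gI$ with $g=p(1-\sigma^2)$. Independence of the columns gives

$$\mathbb E\|G_i^{1/2}-\sqrt g\,I\|_F^2\le g^{-1}\mathbb E\|G_i-gI\|_F^2\le Cr^2 .$$

Convexity of relative entropy now yields

$$\mathrm{KL}(\mathbb P_S\|\mathbb Q)\le\frac{\mathbb E\|G_1^{1/2}-G_2^{1/2}\|_F^2}{2\sigma^2}\le Cr^2 .$$

Since $\mathbb E_{\mathbb P_S}(\log L_S)_+\le\mathrm{KL}(\mathbb P_S\|\mathbb Q)+1$, the event $L_S\le e^{C_4r^2}$ has $\mathbb P_S$-probability at least $0.9$ for large $C_4$.

The matrix $G=Y_SY_S^\top$ is a sum of a bounded number of Wishart matrices and has mean $pI$. So the event

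$$\|G/p-I\|_2\le C_5\sqrt{r/p}\le1/2 \tag{15}$$

also has $\mathbb P_S$-probability at least $0.9$.

Let $\widetilde L_S$ be $L_S$ multiplied by the indicators of these two events. Its mean $a=\mathbb E_{\mathbb Q}\widetilde L_S$ lies in $[0.8,1]$ and does not depend on $S$.

**Step 2: overlaps.** Let $J=S\cap S'$ and $m=|J|\ge1$. We claim that

$$\mathbb E_{\mathbb Q}\widetilde L_S\widetilde L_{S'}\le4e^{Cum}. \tag{16}$$

Fix a small constant $c_2$. If $m>c_2p$, the claim follows from $\widetilde L_S\le e^{C_4up}$.

Suppose that $m\le c_2p$. The $r\times m$ matrix $\sqrt p\,V_J$ has density proportional to

$$\det(I-yy^\top/p)^{(p-r-m-1)/2}$$

on the set $yy^\top\prec pI$ (Eaton, 1989, Chapter 7). Its ratio to the standard Gaussian density is proportional to $\exp\sum_i\psi(b_i)$. Here the $b_i$ are the $\min(r,m)$ nonzero eigenvalues of $yy^\top/p$, and

$$\psi(b)=\tfrac12(p-r-m-1)\log(1-b)+\tfrac12pb .$$

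The function $\psi$ is maximized at $b^*=(r+m+1)/p$, and $|\psi''|\le2p$ on $[0,1/2]$.

For standard Gaussian $y$, with probability at least $1/2$, all nonzero singular values lie within $3\sqrt{\min(r,m)}$ of $\sqrt{\max(r,m)}$. On this event, $b^*$ and all $b_i$ are at most $1/2$, and $|b_i-b^*|\le C\sqrt{rm}/p$. Hence $\sum_i\{\psi(b^*)-\psi(b_i)\}\le Cum$. The density ratio has mean one, so its supremum is at most $2e^{Cum}$.

Given $G$, the law of $Y_J$ is that of $G^{1/2}V_J$. It is therefore at most $2e^{Cum}$ times $N(0,G/p)^{\otimes m}$. Under (15), its likelihood ratio has squared $L^2(\mathbb Q)$ norm at most

$$4e^{2Cum}\det\big(I-(G/p-I)^2\big)^{-m/2}\le4e^{C'um}.$$

The function $\mathbb E_{\mathbb Q}[\widetilde L_S\mid Y_J]$ is dominated by a mixture of such likelihood ratios, so it obeys the same bound. Under $\mathbb Q$, the variables $\widetilde L_S$ and $\widetilde L_{S'}$ are independent given $Y_J$. Cauchy–Schwarz now gives (16).

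**Step 3: conclusion.** Let $\widetilde L=\mathbb E_S\widetilde L_S$. For disjoint $S,S'$, the variables $\widetilde L_S$ and $\widetilde L_{S'}$ are independent under $\mathbb Q$. By (14) and (16),

$$\operatorname{Var}_{\mathbb Q}\widetilde L\le4\sum_{m\ge1}\big(e^{Cu}d^{-1/3}\big)^m=o(1).$$

Since $\widetilde L\le d\mathbb P/d\mathbb Q$, every test has risk at least

$$\mathbb E_{\mathbb Q}\min(1,\widetilde L)\ge a-o(1)\ge0.8-o(1).\qquad∎$$
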